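\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\XX}{\mathcal X}
\newcommand{\NN}{\mathcal N}
\newcommand{\EE}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\frp}{f_{n,\lambda}^{rp}}

\title{Sobolev Norm Rates for Projected Spectral Algorithms:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random projections make kernel spectral algorithms affordable on large samples. Wang and Wang (2026) bounded the Sobolev norm error of these estimators under general source conditions, allowing a mis-specified and unbounded regression function. Their analysis perturbs the index function as a function of operators and distinguishes several classes of index functions. In this paper, we give a short proof of their main theorem in which the index function is never applied to an empirical operator. We compare spectral projectors across a gap and integrate over the location of the gap. Unbounded targets are handled by cutting their eigenfunction expansion at two levels. Apart from the spectral theorem, the only outside tools are the Bernstein inequalities for vectors and operators. One error bound covers all index functions at once, and it implies the theorem of Wang and Wang with fewer error terms.
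\end{abstract}

\section{Introduction}

Spectral algorithms estimate a regression function in a reproducing kernel Hilbert space (RKHS) by applying a filter to the empirical covariance operator \citep{bauer2007,caponnetto2007}. Kernel ridge regression, gradient descent and spectral cutoff are of this form. Their cost can be lowered by working in a small subspace, obtained from Nystr\"om sub-sampling or a randomized sketch. This gives spectral algorithms with random projections (SARP).

The statistical theory of SARP has developed in stages. \citet{rudi2015} treated Nystr\"om ridge regression for targets in the RKHS. \citet{lin2020} treated general filters and projections for bounded targets under H\"older source conditions, using inequalities for fractional powers of operators. Without projections, \citet{fischer2020} brought in the embedding condition, and \citet{zhang2024} removed boundedness of the target by truncating its values and proving an $L^q$ embedding through real interpolation. \citet{wang2026} combined these features with general source conditions. Their main upper bound is their Theorem~2. They describe its key step as an estimate of $\|P\phi(C_n)P-\phi(PC_nP)\|$, where $\phi$ is the index function, $P$ the projection and $C_n$ the empirical covariance. That step uses a block decomposition, the resolvent identity and Cauchy's integral formula. Our comparisons refer to their main text, as we did not have access to their supplement.

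The work closest to ours in method is \citet{gupta2025}, who observed that perturbation bounds for $\phi$ can be avoided by relying on the qualification of the filter. They consider $P=I$ and targets in the RKHS, and use the Cordes inequality with a telescoping formula for powers of resolvents. We adopt their point of view but need neither tool. The contributions of this paper are as follows.

\medskip\noindent\textbf{One argument for all source conditions.}
The spectral subspace of $PC_nP$ below $t$ is nearly orthogonal to that of the population covariance above $2t$. We show this in a few lines by the gap argument of \citet{davis1970}, and one integration in $t$ then bounds the residual of the filter. Measuring regularization error by spectral tails is familiar in inverse problems \citep{neubauer1997}. No perturbation inequality for functions of operators is used, not even for powers.

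\medskip\noindent\textbf{Unbounded targets without $L^q$ theory.}
We split the high frequencies of the target into a bounded band and a tail of very small $L^2$ norm. Bernstein's inequality controls the band and Chebyshev's inequality controls the tail. This replaces the $L^q$ embedding and the truncation of function values.

\medskip\noindent\textbf{A cleaner bound.}
The three classes of index functions in \citet{wang2026} obey the same estimate. Several of their error terms, and both of their extra conditions for product index functions, are unnecessary.

\medskip\noindent\textbf{Notations.}
We use $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $a_+=a\vee0$. An unmarked norm is the RKHS norm of a vector or the operator norm of an operator. We set $(f\otimes f')h=\langle f',h\rangle f$. The constant hidden in $\lesssim$ may depend on $\phi$, the kernel bound, and the constants in Definition~\ref{def:filter} and the assumptions. It never depends on $n$, $\lambda$, $\delta$ or $P$.

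\section{Preliminaries}

The setting is that of \citet{wang2026}. The sample $(x_j,y_j)_{j=1}^n$ is i.i.d.\ from a distribution $\rho$ on $\XX\times\mathbb R$, with $y=f_\rho(x)+\varepsilon$ and $\EE(\varepsilon\mid x)=0$. The spaces $L^2$ and $L^\infty$ refer to the law of $x$.

\subsection{RKHS and Operators}

Let $K$ be a measurable positive definite kernel with $K(x,x)\le\kappa^2$, where $\kappa\ge1$. Write $\HH$ for its RKHS and $K_x=K(x,\cdot)$. The inclusion $S:\HH\to L^2$ is assumed injective. Define
\[
C=S^*S=\EE\,K_x\otimes K_x,\qquad C_n=\frac1n\sum_{j=1}^nK_{x_j}\otimes K_{x_j},\qquad C_\lambda=C+\lambda I .
\]
Both $C$ and $C_n$ have trace at most $\kappa^2$. Let $\mu_1\ge\mu_2\ge\dots>0$ be the eigenvalues of $C$. The eigenfunctions $e_i$ are taken orthonormal in $L^2$, so that $(\mu_i^{1/2}e_i)$ is an orthonormal basis of $\HH$.

\subsection{Interpolation Space of RKHS}

The Sobolev norm of order $\gamma\ge0$ of $f=\sum_if_ie_i$ is given by $\|f\|_\gamma^2=\sum_i\mu_i^{-\gamma}f_i^2$. It is the norm of the interpolation space $[\HH]^\gamma_\rho$, and $\|\cdot\|_0$ is the $L^2$ norm. For $f\in\HH$ and $\gamma\in[0,1]$ we have $\|f\|_\gamma=\|C^{(1-\gamma)/2}f\|$. H\"older's inequality therefore gives
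\begin{equation}\label{eq:interp}
\|f\|_\gamma\le\|C^{1/2}f\|^{1-\gamma}\|f\|^\gamma\le\lambda^{-\gamma/2}\|C_\lambda^{1/2}f\| .
\end{equation}

\subsection{General Source Condition}

For $s>0$, the class $\mathcal C_s$ consists of the continuous non-decreasing functions $\phi$ on $[0,\kappa^2]$ that vanish exactly at $0$ and for which $\phi^2(t)/t^s$ is non-decreasing. The last requirement reads
\begin{equation}\label{eq:growth}
\phi(t)\le(t/t')^{s/2}\phi(t')\qquad(0<t\le t'\le\kappa^2).
\end{equation}
The H\"older case is $\phi(t)=t^{s/2}$. We will also use the quantity
\[
\omega(\lambda)=\sup_{\lambda\le t\le\kappa^2}\frac{\phi(t)}t .
\]

\section{Spectral Algorithms and Random Projections}

\begin{definition}\label{def:filter}
A family $g_\lambda:[0,\kappa^2]\to[0,\infty)$, with residual $r_\lambda(t)=1-tg_\lambda(t)$, is a filter of qualification $\tau\ge1$ if there are constants $E$ and $F$ such that, for all $t$ and $\lambda$,
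\[
t^\nu g_\lambda(t)\le E\lambda^{\nu-1}\quad(0\le\nu\le1),\qquad
t^\nu|r_\lambda(t)|\le F\lambda^\nu\quad(0\le\nu\le\tau).
\]
\end{definition}

Let $P$ be an orthogonal projection on $\HH$, which may depend on the sample, and let $P^\perp=I-P$. The SARP estimator is
\[
\frp=Pg_\lambda(PC_nP)P\,\frac1n\sum_{j=1}^ny_jK_{x_j}.
\]
For Nystr\"om sub-sampling the range of $P$ is spanned by some of the $K_{x_j}$, and for a sketch by random linear combinations of them. The error bounds depend on $P$ only through
\[
a=\|C^{1/2}P^\perp\|\le\kappa ,
\]
which is called $\mathcal A_{K,P}$ in \citet{wang2026}.

\section{Main Results}

We work under the four assumptions used for the upper bound in \citet{wang2026}.

\begin{assumption}[\textbf{Noise condition}]\label{a:noise}
$\EE(|\varepsilon|^p\mid x)\le\frac12p!\,\sigma^2M^{p-2}$ for all integers $p\ge2$.
\end{assumption}

\begin{assumption}[\textbf{Capacity condition}]\label{a:cap}
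For some $\beta>1$, $\NN(\lambda):=\Tr(C_\lambda^{-1}C)\le Q^2\lambda^{-1/\beta}$ for all $\lambda>0$.
\end{assumption}

\begin{assumption}[\textbf{Embedding condition}]\label{a:emb}
For some $\alpha\in[1/\beta,1]$ and $A>0$, $\|f\|_{L^\infty}\le A\|f\|_\alpha$ for all $f\in[\HH]_\rho^\alpha$. The infimum of such $\alpha$ is denoted by $\alpha_0$.
\end{assumption}

\begin{assumption}[\textbf{General source condition}]\label{a:src}
$f_\rho=\sum_i\phi(\mu_i)\theta_ie_i$ with $\phi\in\mathcal C_s$ and $\sum_i\theta_i^2\le R^2$. Moreover, the qualification covers $\phi$: for some $c>0$,
\begin{equation}\label{eq:cover}
(\lambda/t)^\tau\phi(t)\le\phi(\lambda)/c\qquad(0<\lambda\le t\le\kappa^2).
\end{equation}
\end{assumption}

\subsection{Error Bounds for General Random Projections}

For $\lambda\in(0,1]$ and $\delta\in(0,1)$, put
\[
v=\frac1{\sqrt n\,\lambda^{1/(2\beta)}},\qquad \ell=\log\frac8\delta,\qquad d=\delta^{-\frac{(\alpha-s)_+}{\alpha+s}} .
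\]

\begin{theorem}\label{thm:general}
Let Assumptions \ref{a:noise}--\ref{a:src} hold, and suppose that
\begin{equation}\label{eq:n}
n\ge A^2\lambda^{-\alpha}\Big(20\log\frac{32\kappa^2}{\lambda\delta}\ \vee\ d\Big).
\end{equation}
With probability at least $1-\delta$, for every orthogonal projection $P$ and every $\gamma\in[0,1\wedge s]$,
\[
\|\frp-f_\rho\|_\gamma\lesssim\lambda^{-\gamma/2}\Big[\phi(\lambda)+v+\omega(\lambda)\big(a^2+\lambda^{\gamma/2}a^{2-\gamma}+(\lambda\wedge v)\big)\Big]\ell .
\]
\end{theorem}

Theorem~\ref{thm:general} imposes no further structure on $\phi$. Bounding the number $\omega(\lambda)$ yields the main theorem of \citet{wang2026} in the following stronger form.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:noise}--\ref{a:src} hold, and suppose that either
\begin{enumerate}
\item[(1)] $\phi$ is operator monotone on $[0,\kappa^2]$, or real analytic near $0$; or
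\item[(2)] $\phi=\psi\vartheta$, where $\psi$ is bounded on $[0,\kappa^2]$ (for instance, operator monotone there), and $\vartheta$ is real analytic near $0$ with $\vartheta(0)=0$.
\end{enumerate}
If \eqref{eq:n} holds, then with probability at least $1-\delta$, for every $P$ and every $\gamma\in[0,1\wedge s]$,
\begin{equation}\label{eq:main}
\|\frp-f_\rho\|_\gamma\lesssim\lambda^{-\gamma/2}\big[\phi(\lambda)+v+\Delta_0\big]\ell,
\qquad
\Delta_0=\lambda^{-(1-s/2)_+}\big(a^2+\lambda^{\gamma/2}a^{2-\gamma}\big).
\end{equation}
Condition \eqref{eq:n} holds in particular if, with $1/q=(\alpha-s)_+/(2\alpha)$, $D_{q,\delta}=\delta^{-1/q}$ and a large enough implied constant,
\begin{equation}\label{eq:nWW}
n\gtrsim\lambda^{-\alpha}\log\frac{32\kappa^2}{\lambda\delta}\ \vee\ D_{q,\delta}^{\frac{2\alpha}{s+\alpha}}\big(\lambda^\alpha\phi^2(\lambda)\big)^{-\frac\alpha{s+\alpha}} .
\end{equation}
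\end{theorem}

Theorem~2 of \citet{wang2026} assumes \eqref{eq:nWW}, and its two cases are contained in (1) and (2). Its conclusion is \eqref{eq:main} with the bracket replaced by
\[
\phi(\lambda)+\frac1{n\lambda^{\max\{\alpha/2,\,\alpha-s/2\}}}+v+\frac{\phi(\lambda)}{\sqrt n\,\lambda^{\alpha/2}}+\Delta,
\]
plus $\vartheta(\lambda)\psi(n^{-1/2})$ in case (2), where
\[
\Delta=\begin{cases}
\lambda^{s/2-1}(a^2+\lambda^{1/2}a+\lambda^{\gamma/2}a^{2-\gamma})+\lambda+a^2,&s<2,\\
a^2+n^{-1/4}a+\lambda^{\gamma/2}a^{2-\gamma}+n^{-1/2},&s\ge2.
\end{cases}
\]
Since $\Delta_0\le\Delta$, it follows from \eqref{eq:main} term by term. Their additional covering condition on $t^{1/2}\vartheta(t)$ is not needed.

\begin{remark}
\citet{wang2026} leave the factor $D_{q,\delta}$ to be defined in their proof. Our explicit choice equals $1$ for $s\ge\alpha$. For $s<\alpha<1$, no smaller power of $1/\delta$ is possible in a bound with uniform constants.

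To see this, take $\delta\le1/4$ and let $x$ be Bernoulli with mean $p=2\delta/n$. Set $e_1=1$, $e_2=(x-p)/\sqrt{p(1-p)}$, $\mu_1=1$, $\mu_2=p^{1/\alpha}$ and $y=f_\rho(x)=\mu_2^{s/2}e_2(x)$. The assumptions hold with $\phi(t)=t^{s/2}$, $\beta=1/\alpha$, $R=c=1$ and $\kappa^2=A^2=Q^2=2$. Ridge regression with $\lambda=1$, projected onto the constants, returns $\bar y/2$, where $\bar y$ is the sample mean. With probability at least $1-e^{-2\delta}>\delta$ some $x_j$ equals $1$, and then the $L^2$ error is at least $\bar y/2\ge p^{-1/q}/(4n)$. Both \eqref{eq:main} and their bound are $O(\ell)$ here, so either one requires $n\gtrsim(\delta^{-1/q}/\ell)^{2\alpha/(s+\alpha)}$.
\end{remark}

\subsection{Learning Rates}

Balancing $\phi(\lambda)$ against $v$ gives Theorem~3 of \citet{wang2026}, without their restriction $\lambda\ge n^{-1/2}$ in case (2).

\begin{corollary}\label{cor:rate}
Under the conditions of Theorem~\ref{thm:main}, let $\lambda=\Phi^{-1}(1/n)$, where $\Phi(t)=(\phi(t)/\phi(1))^2t^{1/\beta}$. With probability at least $1-\delta$,
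\[
\|\frp-f_\rho\|_\gamma^2\lesssim\lambda^{-\gamma}\big(\phi(\lambda)+\Delta_0\big)^2\ell^2 .
\]
If $s>\alpha_0-1/\beta$, then $\alpha$ can be chosen so that, for each $\delta$, condition \eqref{eq:n} holds for all large $n$.
\end{corollary}

For $\phi(t)=t^{s/2}$ this is the rate $n^{-(s-\gamma)\beta/(s\beta+1)}$ as soon as $a^2\lesssim\lambda^{1\vee\frac{s-\gamma}{2-\gamma}}$. The minimax lower bound and the estimates of $a$ for particular sampling schemes are separate results, which we do not revisit.

\section{Conclusion}

The Sobolev norm error bound for SARP follows from standard concentration and one gap estimate for spectral projectors. Operator monotonicity and analyticity serve only to bound the scalar $\omega(\lambda)$. For other index functions, we do not know whether the term $\omega(\lambda)(\lambda\wedge v)$ in Theorem~\ref{thm:general} can always be removed.

\section*{Supplementary Material}
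\setcounter{section}{0}
\renewcommand{\thesection}{\Roman{section}}

We assume Assumptions \ref{a:noise}--\ref{a:src} throughout. As in \citet{caponnetto2010}, the estimator is compared with a spectral truncation of the target. Let
\[
u=\sum_{\mu_i\ge\lambda}\phi(\mu_i)\theta_ie_i\in\HH,\qquad
w=C^{-1/2}u,\qquad h=f_\rho-u .
\]
The sum defining $u$ is finite. The definition of $\omega$ and \eqref{eq:growth} give
\begin{equation}\label{eq:uw}
\|w\|\le R\,\omega(\lambda),\qquad \|h\|_\gamma\le R\lambda^{-\gamma/2}\phi(\lambda)\quad(0\le\gamma\le s).
\end{equation}
We also set
\[
\xi=\frac1n\sum_{j=1}^n\big(y_j-u(x_j)\big)K_{x_j},\qquad b=\|C_\lambda^{-1/2}(C_n-C)\| .
\]

\section{Concentration}

We quote two standard inequalities in a separable Hilbert space.

\smallskip\noindent\emph{Vector Bernstein inequality} \citep[Proposition~2]{caponnetto2007}. Let $\zeta_j$ be i.i.d.\ with $\EE\|\zeta_1\|^p\le\frac12p!\,\varsigma^2L^{p-2}$ for all integers $p\ge2$. With probability at least $1-\delta/4$,
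\begin{equation}\label{eq:VB}
\Big\|\frac1n\sum_{j=1}^n\zeta_j-\EE\zeta_1\Big\|\le4\Big(\frac Ln+\frac\varsigma{\sqrt n}\Big)\ell .
\end{equation}
The usual constant is doubled because the moments are not centered.

\smallskip\noindent\emph{Operator Bernstein inequality} \citep[Theorem~7.7.1, applied to both signs]{tropp2015}. Let $Z_j$ be independent, centered, self-adjoint Hilbert--Schmidt operators with $\|Z_j\|\le L$ and $\sum_j\EE Z_j^2\preceq V$. For $t\ge\|V\|^{1/2}+L/3$,
\begin{equation}\label{eq:OB}
\mathbb P\Big(\Big\|\sum_jZ_j\Big\|>t\Big)\le\frac{8\Tr V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Lt/3}\Big).
\end{equation}
The matrix statement passes to operators by finite-rank compression; see \citet{minsker2017}.

\begin{lemma}\label{lem:prob}
Under \eqref{eq:n}, with probability at least $1-\delta$,
\begin{gather}
\|C_\lambda^{-1/2}(C_n-C)C_\lambda^{-1/2}\|\le\tfrac12,\label{eq:cov}\\
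b\lesssim v\ell,\qquad \|C_\lambda^{-1/2}\xi\|\lesssim(\phi(\lambda)+v)\ell .\label{eq:noise}
\end{gather}
\end{lemma}

\begin{proof}
Let $z_x=C_\lambda^{-1/2}K_x$ and $B=A^2\lambda^{-\alpha}$. For $f\in\HH$, Assumption~\ref{a:emb} and \eqref{eq:interp} give $|\langle f,z_x\rangle|=|(C_\lambda^{-1/2}f)(x)|\le\sqrt B\,\|f\|$ almost surely. Letting $f$ range over a countable dense set, we get $\|z_x\|^2\le B$ almost surely, as in \citet{fischer2020}. Also $\EE\|z_x\|^2=\NN(\lambda)$.

\emph{Covariance.} Let $W=\EE\,z_x\otimes z_x=C_\lambda^{-1}C$ and $Z_j=z_{x_j}\otimes z_{x_j}-W$. Then $\|Z_j\|\le B$ and $\EE Z_j^2\preceq BW\preceq BW'$, where $W'$ is $W$ with one largest eigenvalue raised to $1$. Note that $\Tr W'\le2\kappa^2/\lambda$. Since $n\ge20B$, we may use \eqref{eq:OB} with $V=nBW'$ and $t=n/2$. Thus \eqref{eq:cov} fails with probability at most $16\kappa^2\lambda^{-1}e^{-3n/(28B)}$, which is at most $\delta/64$ by \eqref{eq:n}.

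\emph{Noise and $b$.} Apply \eqref{eq:VB} to $\varepsilon z_x$, with $L=M\sqrt B$ and $\varsigma^2=\sigma^2\NN(\lambda)$. Apply it also to $z_x\otimes K_x$ in the Hilbert--Schmidt norm, with $\kappa$ in place of $M$ and $\sigma$. Since $\sqrt B/n\le n^{-1/2}\le v$, we obtain
\[
\Big\|\frac1n\sum_j\varepsilon_jz_{x_j}\Big\|\le4(M+\sigma Q)v\ell,\qquad b\le4\kappa(1+Q)v\ell .
\]

\emph{High frequencies.} As $C_\lambda^{-1/2}\xi=\frac1n\sum_j(\varepsilon_j+h(x_j))z_{x_j}$, it remains to bound the average of $h(x_j)z_{x_j}$. Its mean is $C_\lambda^{-1/2}S^*h$, of norm at most $\|h\|_0\le R\phi(\lambda)$. Put $\eta=\lambda\delta^{2/(\alpha+s)}$ and write $h=h_1+h_2$, where $h_1$ collects the terms with $\eta\le\mu_i<\lambda$ and $h_2$ those with $\mu_i<\eta$. By Assumption~\ref{a:emb} and \eqref{eq:growth},
\begin{align*}
\|h_1\|_{L^\infty}&\le AR\sup_{\eta\le t\le\lambda}\phi(t)t^{-\alpha/2}\le R\phi(\lambda)\sqrt B\,(\lambda/\eta)^{(\alpha-s)_+/2}=R\phi(\lambda)\sqrt B\,d,\\
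\|h_2\|_0^2&\le R^2\phi^2(\lambda)\,\delta^{2s/(\alpha+s)}\le R^2\phi^2(\lambda)\,\delta d .
\end{align*}
Recall that $n\ge Bd\ge B$. By \eqref{eq:VB} with $L=R\phi(\lambda)Bd$ and $\varsigma=R\phi(\lambda)\sqrt B$, the average of $h_1(x_j)z_{x_j}$ lies within $8R\phi(\lambda)\ell$ of its mean. The average of $h_2(x_j)z_{x_j}$ has mean squared deviation at most $B\|h_2\|_0^2/n\le R^2\phi^2(\lambda)\delta$. By Chebyshev's inequality it lies within $3R\phi(\lambda)$ of its mean, except with probability at most $\delta/9$.

The total probability of failure is at most $\delta/64+3\delta/4+\delta/9<\delta$.
\end{proof}

\section{The Residual of the Filter}

The rest of the argument is deterministic. Fix a sample satisfying \eqref{eq:cov} and any orthogonal projection $P$. Write $T=PC_nP$ and $T_\lambda=T+\lambda I$. By \eqref{eq:cov} we have $C_\lambda\preceq2(C_n+\lambda I)$, hence $PC_\lambda P\preceq2T_\lambda$. Equivalently,
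\begin{equation}\label{eq:compare}
\|C_\lambda^{1/2}PT_\lambda^{-1/2}\|=\|T_\lambda^{-1/2}PC_\lambda^{1/2}\|\le\sqrt2 .
\end{equation}

\begin{lemma}\label{lem:res}
$J:=\|T_\lambda^{1/2}r_\lambda(T)Pu\|\lesssim\phi(\lambda)+\big(a^2+(\lambda\wedge b)\big)\|w\|$.
\end{lemma}

\begin{proof}
Since $\tau\ge1$, we have $(t+\lambda)|r_\lambda(t)|\le2F\lambda$. Thus \eqref{eq:compare} gives
$J\le2F\lambda\|T_\lambda^{-1/2}PC^{1/2}w\|\lesssim\lambda\|w\|$.
It remains to prove $J\lesssim\phi(\lambda)+(a^2+b)\|w\|$.

For $t\ge\lambda$, define
\[
\Pi_t=\mathbf 1_{[0,t]}(T)P,\qquad G_t=\mathbf 1_{(2t,\infty)}(C),\qquad X=\Pi_tC^{1/2}G_t .
\]
The two spectral restrictions imply $\|TX\|\le t\|X\|$ and $\|XC\|\ge2t\|X\|$. Since $T\Pi_t=\Pi_tC_nP$,
\[
XC-TX=\big(\Pi_tC_\lambda^{1/2}\big)\cdot C_\lambda^{-1/2}\big[CP^\perp+(C-C_n)P\big]C^{1/2}G_t .
\]
The first factor has norm at most $\sqrt{2(t+\lambda)}\le2\sqrt t$, by \eqref{eq:compare}. The second has norm at most $a^2+\kappa b$, because $\|C^{1/2}P^\perp C^{1/2}\|=a^2$. Therefore
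\[
t\|X\|\le\|XC\|-\|TX\|\le2\sqrt t\,(a^2+\kappa b).
\]
As $\Pi_tu=\Pi_t(I-G_t)u+Xw$, it follows that
\begin{equation}\label{eq:tail}
\|\Pi_tu\|^2\le2\sum_{\lambda\le\mu_i\le2t}\frac{\phi^2(\mu_i)\theta_i^2}{\mu_i}+\frac8t(a^2+\kappa b)^2\|w\|^2 .
\end{equation}

We now integrate in $t$. For $t_0\in[0,\kappa^2]$, Definition~\ref{def:filter} with $\nu=0$ and $\nu=\tau$ gives
\[
(t_0+\lambda)r_\lambda(t_0)^2\le2F^2\lambda^{2\tau}(t_0\vee\lambda)^{1-2\tau}
=2F^2(2\tau-1)\int_\lambda^\infty(\lambda/t)^{2\tau}\,\mathbf 1_{[0,t]}(t_0)\,\mathrm dt .
\]
Apply this to the eigenvalues of $T$ and insert \eqref{eq:tail}. The $i$th term of \eqref{eq:tail} is present only for $t\ge\mu_i/2$, so
\[
J^2\lesssim\int_\lambda^\infty(\lambda/t)^{2\tau}\|\Pi_tu\|^2\,\mathrm dt
\lesssim\sum_{\mu_i\ge\lambda}(\lambda/\mu_i)^{2\tau}\phi^2(\mu_i)\theta_i^2+(a^2+b)^2\|w\|^2 .
\]
By \eqref{eq:cover}, the last sum is at most $R^2\phi^2(\lambda)/c^2$.
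\end{proof}

\section{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We work on the event of Lemma~\ref{lem:prob}, which involves neither $P$ nor $\gamma$. We have $\frac1n\sum_jy_jK_{x_j}=C_nu+\xi$ and $PC_nu=TPu+PC_nP^\perp u$. This gives a decomposition of the kind used by \citet{lin2020}:
\[
\frp-f_\rho=Pg_\lambda(T)P\,(\xi+C_nP^\perp u)-Pr_\lambda(T)Pu-P^\perp u-h .
\]
By \eqref{eq:compare} and $(t+\lambda)g_\lambda(t)\le2E$, we have $\|C_\lambda^{1/2}Pg_\lambda(T)PC_\lambda^{1/2}\|\le4E$. Hence \eqref{eq:interp}, \eqref{eq:uw} and \eqref{eq:compare} yield
\begin{equation}\label{eq:dec}
\begin{aligned}
\lambda^{\gamma/2}\|\frp-f_\rho\|_\gamma\le{}&4E\|C_\lambda^{-1/2}\xi\|+4E\|C_\lambda^{-1/2}C_nP^\perp u\|\\
&+\sqrt2\,J+\lambda^{\gamma/2}\|P^\perp u\|_\gamma+R\phi(\lambda).
\end{aligned}
\end{equation}
Only the two terms containing $P^\perp u$ have not been estimated. Since $u=C^{1/2}w$,
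\[
\|P^\perp u\|\le a\|w\|,\qquad\|C^{1/2}P^\perp u\|\le a^2\|w\|,\qquad\|P^\perp u\|_\gamma\le a^{2-\gamma}\|w\|,
\]
where the third bound follows from the first two and \eqref{eq:interp}. Next, the norm of $C_\lambda^{-1/2}(C_n-C)P^\perp u$ is at most $\kappa b\|w\|$. By \eqref{eq:cov} it is also at most
\[
\tfrac12\|C_\lambda^{1/2}P^\perp u\|\le\tfrac12(a^2+\sqrt\lambda\,a)\|w\|\le(a^2+\lambda)\|w\| .
\]
Adding $\|C_\lambda^{-1/2}CP^\perp u\|\le a^2\|w\|$, we obtain
\[
\|C_\lambda^{-1/2}C_nP^\perp u\|\lesssim\big(a^2+(\lambda\wedge b)\big)\|w\| .
\]
Insert these bounds and Lemma~\ref{lem:res} into \eqref{eq:dec}. The theorem follows from \eqref{eq:noise} and $\|w\|\le R\omega(\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:growth}, $\phi(t)\lesssim t^{s/2}$. Hence the second term of \eqref{eq:nWW} is $\gtrsim d\lambda^{-\alpha}$, so \eqref{eq:nWW} implies \eqref{eq:n}. For the same reason, $\omega(\lambda)\lesssim\lambda^{-(1-s/2)_+}$. In view of Theorem~\ref{thm:general}, it suffices to show that
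\begin{equation}\label{eq:omega}
\omega(\lambda)\lesssim1+\phi(\lambda)/\lambda,
\end{equation}
since then $\omega(\lambda)(\lambda\wedge v)\lesssim v+\phi(\lambda)$.

In the analytic case and in case (2), $\phi(t)=O(t)$ as $t\to0$, so $\omega$ is bounded. For operator monotone $\phi$, growth bounds such as \eqref{eq:omega} are known \citep[see][]{bauer2007}, and here is a direct check. Let $\lambda\le t\le\kappa^2/2$, and take a unit vector $k\in\mathbb R^2$ with $k_1^2=\lambda/(2t)$. Then
\[
t\,kk^\top\preceq2t\operatorname{diag}(k_1^2,k_2^2)\preceq\operatorname{diag}(\lambda,\kappa^2).
\]
Apply $\phi$ to the outer matrices and compare their $(1,1)$ entries. This gives $\phi(t)/t\le2\phi(\lambda)/\lambda$. For $t>\kappa^2/2$ we have $\phi(t)/t\le2\phi(\kappa^2)/\kappa^2$. Thus \eqref{eq:omega} holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The equation $\Phi(\lambda)=1/n$ has a unique solution in $(0,1]$, and it says that $v=\phi(\lambda)/\phi(1)$. So the bound follows from \eqref{eq:main}. If $s>\alpha_0-1/\beta$, choose $\alpha<s+1/\beta$ in Assumption~\ref{a:emb}. By \eqref{eq:growth}, $1/n=\Phi(\lambda)\le\lambda^{s+1/\beta}$. For fixed $\delta$, the right side of \eqref{eq:n} is therefore $O(n^{\alpha/(s+1/\beta)}\log n)=o(n)$.
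\end{proof}

\end{document}
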